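\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Feasible Shrinkage Under Inequality Constraints:\\ Uniform Dominance and Sharp Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when, and by how much, an extremum estimator can be shrunk towards its inequality constrained counterpart without raising asymptotic risk. We construct an averaging weight that is computed from the data by solving a piecewise linear differential equation. For every locally quadratic loss, and whether or not the criterion is efficient, the resulting estimator is asymptotically no worse than the unrestricted one, uniformly over data generating processes. Under a mild trace condition it is strictly better at every value of the local parameter, provided an explicit function $\tau^*$ is not almost everywhere zero. Moreover, $2\tau^*$ is the exact analogue of the James--Stein upper limit on the degree of shrinkage. For efficient estimators the requirement generically reduces to a finite eigenvalue test. In a regression with sign restrictions and equicorrelated regressors, we find the exact range of correlations in which some weighted average dominates least squares in mean squared error. The range contains no positive correlation, however many restrictions there are.
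\end{abstract}

\section{Introduction}

Economic theory often suggests signs, orderings or curvature for a parameter without making them certain. A researcher can then hedge by averaging the unrestricted estimator with the estimator that imposes the inequalities. The question is whether the weight can be chosen so that the hedge never costs anything.

Bakhitov (2020) introduced such an average for extremum estimators, the Inequality Constrained Shrinkage Estimator (ICSE). His main result, Theorem 2, states that it has smaller asymptotic risk than the unrestricted estimator if its shrinkage parameter converges to a constant $\tau$ with
\begin{equation}\label{eq:old}
0<\tau\le 2\sum_S\gamma_S\big(\tr A_S-2\phi_{\max}(A_S)\big).
\end{equation}
Here $S$ runs over the nonempty sets of binding constraints, $A_S$ is a matrix defined below, and the weights $\gamma_S$ depend on a local parameter that cannot be estimated consistently. The statement is therefore pointwise and concerns an infeasible estimator. That paper leaves open both dominance of a feasible version and uniformity.\footnote{We do not use that theorem. Its proof factors the expectation of a function of the limiting normal vector times the indicator of a binding pattern, although the two are dependent. Also, the inverse moments that define $\gamma_S$ are infinite when $|S|\le2$. Remark \ref{rem:const} and Corollary \ref{cor} show that a condition of a different kind is needed.}

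We settle both questions. We keep the form of the ICSE and replace the constant by a statistic. The resulting estimator is feasible, and it is uniformly no worse than the unrestricted estimator for any loss matrix $W$, asymptotic variance $\Omega$ and Hessian $\J$. If all the traces $\tr A_S$ are nonnegative, it is strictly better at every local parameter whenever a function $\tau^*$, determined by these matrices and the constraints, is not almost everywhere zero (Theorem \ref{thm:main}).

We also show that the result is sharp. No dominating weight can have a shrinkage parameter that stays above $2\tau^*$ far from the constraints, and ours attains this limit. If $\tau^*=0$, no dominating weight gains at the James--Stein rate (Theorem \ref{thm:converse}). For efficient estimators, $\tau^*\ne0$ holds exactly when $\tr A_S>2\phi_{\max}(A_S)$ for one set $S$ of a special kind, which we call absorbing (Theorem \ref{thm:criterion}). Under a further spectral hypothesis, this condition is necessary for any improvement at all (Theorem \ref{thm:exact}).

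The distinction between absorbing sets and the others matters in the simplest applications. Take a normal regression with positively equicorrelated regressors and sign restrictions on all coefficients. Every term of \eqref{eq:old} with $|S|\ge3$ has $\tr A_S>2\phi_{\max}(A_S)$. Yet no weighted average of the two estimators, with any data-dependent weight, dominates least squares in mean squared error (Corollary \ref{cor}).

\vspace{1em}

Our risk calculations descend from James and Stein (1961) and Stein (1981). Bock (1975) and Berger (1976) treat general quadratic loss with a point as the target. Hansen (2016) obtains the condition $0<\tau\le2(\tr A-2\phi_{\max}(A))$ for shrinkage towards equality restrictions. Cheng, Liao and Shi (2019) prove uniform dominance for averages of GMM estimators, and we use their notion of uniformity.

The closest work on inequalities is Bock (1982). For a normal mean with identity covariance and squared error loss, she shrinks towards a convex polyhedron with a constant determined by the face on which the projection lands. Kuriki and Takemura (2000) extend this to convex sets with piecewise smooth boundary. In our notation both papers have $W=\Omega^{-1}=\J$. In that case the sets of binding constraints can be handled one at a time, and our weight reduces in the limit to the positive-part form of Bock's. When $W$ is not proportional to $\Omega^{-1}$, integration by parts produces terms on the boundaries between different binding patterns. These terms are what our construction controls.

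A separate literature takes the inequalities to be true; see Judge, Yancey, Bock and Bohrer (1984), Sengupta and Sen (1991), and Tsukuma and Kubokawa (2008). Freyberger and Kappenberg (2026) let the loss, the covariance and the projection metric differ, as we do, and study the choice of projection under maintained constraints. Here the constraints may be violated by any amount.

Section \ref{sec:model} sets up the model, and Section \ref{sec:est} defines the estimator. Section \ref{sec:dist} gives its asymptotic distribution and Section \ref{sec:risk} its risk. Section \ref{sec:weights} shows what other weights can achieve, Section \ref{sec:lin} treats the linear model, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

\vspace{1em}

We write $|\cdot|$ for the Euclidean norm, $\one$ for a vector of ones, $\phi_{\max}$ for the largest eigenvalue, and $x_\pm=\max\{\pm x,0\}$ entrywise. A subscript $S$ selects the entries in $S$, and $-S$ the others. The constant $C$ may change from line to line, and $f\asymp g$ means $g/C\le f\le Cg$.

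\section{Model}\label{sec:model}

The data have a distribution $P$ in a class $\mathcal P$. The parameter $\theta_0=\theta_0(P)\in\Theta\subset\R^m$ is estimated by maximizing a criterion $Q_n$. Theory suggests the nonempty set
\[
\Theta_0=\{\theta\in\Theta:r(\theta)\ge0\},
\]
where $r$ takes values in $\R^p$, $p\le m$, and has Jacobian $R(\theta)$. We do not assume $\theta_0\in\Theta_0$. Accuracy is measured by a loss $\ell\ge0$ on $\Theta\times\R^m$.

\begin{assumption}\label{a:loss}
$\ell(\theta,\theta+x)=x'W(\theta)x+o(|x|^2)$ as $x\to0$, uniformly in $\theta\in\Theta$.
\end{assumption}

Put $R=R(\theta_0)$ and $W=W(\theta_0)$. Let $\Omega$ be the asymptotic variance of the unrestricted estimator and $\J$ the limit of the negative Hessian of $Q_n$. All of these depend on $P$.

\begin{assumption}\label{a:set}
(a) $\Theta$ is compact and $r$ is continuously differentiable on an open set containing it. (b) There is $\varepsilon>0$ such that, for every $P\in\mathcal P$, the $\varepsilon$-ball around $\theta_0$ lies in $\Theta$, and the $p$ singular values of $R$ and the eigenvalues of the symmetric matrices $W,\Omega,\J$ lie in $[\varepsilon,1/\varepsilon]$.
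\end{assumption}

\subsection{Shrinkage direction}

Define the $p\times p$ matrices
\[
K=R\J^{-1}R',\quad M=R\Omega W\J^{-1}R',\quad H=R\J^{-1}W\J^{-1}R',\quad \Sigma=R\Omega R',
\]
and write $\omega=(K,M,H)$. All but $M$ are symmetric positive definite. So is $M$ whenever two of $W$, $\Omega^{-1}$ and $\J$ are proportional. This covers correctly specified maximum likelihood and efficient GMM under any loss.

If the normalized constraints take the value $y\in\R^p$ at the unrestricted estimate, the limiting Kuhn--Tucker multipliers and slacks are
\[
\mu(y)=\argmin_{\mu\ge0}\{\tfrac12\mu'K\mu+\mu'y\},\qquad \sigma(y)=y+K\mu(y).
\]
They are characterized by $\mu\ge0$, $\sigma\ge0$ and $\mu'\sigma=0$. The restricted estimate differs from the unrestricted one by $\J^{-1}R'\mu(y)$, and the loss between the two is
\[
\xi(y)=\mu(y)'H\mu(y).
\]
The binding set is $S(y)=\{j:\mu_j(y)>0\}$. The \emph{cells}
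\[
\cC_S=\{y:\mu_{-S}(y)=0,\ \sigma_S(y)=0\},\qquad S\subset\{1,\dots,p\},
\]
cover $\R^p$. Each is the image of $\R^p_+$ under the invertible linear map $(\mu_S,\sigma_{-S})\mapsto\sigma-K\mu$. An interior point of $\cC_S$ has $S(y)=S$ and belongs to no other cell. On $\cC_S$ we have $\mu_S(y)=-K_{SS}^{-1}y_S$. Finally, let
\[
A_S=K_{SS}^{-1}M_{SS},\qquad \tr A_\emptyset=0.
\]
This matrix has the same nonzero eigenvalues as the matrix $A_{L(\iota)}$ of Bakhitov (2020) for the same binding constraints.

\subsection{Asymptotic framework}

We work along arbitrary sequences $P_n\in\mathcal P$ and put $c_n=n^{1/2}r(\theta_0)$, which need not be bounded. The dependence of $\theta_0$ and the matrices on $P_n$ is suppressed.

The limiting problem has $Z\sim\mathcal N(0,\Omega)$ and $Y=c+RZ\sim\mathcal N(c,\Sigma)$, with $c\in\R^p$ unknown. A \emph{rule} is a Borel function $a:\R^p\to[0,1]$ giving the weight on the restricted estimator. Its estimation error and its gain over the unrestricted estimator are
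\begin{equation}\label{eq:gain}
\psi_a=Z+a(Y)\J^{-1}R'\mu(Y),\qquad \Delta(c,a)=\tr(W\Omega)-\E[\psi_a'W\psi_a].
\end{equation}
A rule is \emph{safe} if $\Delta(c,a)\ge0$ for all $c$. It is \emph{trivial} if $a\xi=0$ almost everywhere (a.e.), in which case it reproduces the unrestricted estimator.

\section{Estimation}\label{sec:est}

Let $\hat\theta_n$ and $\tilde\theta_n$ be measurable maximizers of $Q_n$ over $\Theta$ and $\Theta_0$. Given symmetric estimates $\hat W_n,\hat\Omega_n,\hat\J_n$, the ICSE is
\begin{equation}\label{eq:icse}
\hat\theta_n^*=\hat w_n\hat\theta_n+(1-\hat w_n)\tilde\theta_n,\qquad
\hat w_n=\left(1-\frac{\hat\tau_n}{n(\hat\theta_n-\tilde\theta_n)'\hat W_n(\hat\theta_n-\tilde\theta_n)}\right)_+.
\end{equation}
The weight is immaterial when $\hat\theta_n=\tilde\theta_n$. It remains to choose $\hat\tau_n$.

Consider the continuous, piecewise linear vector field
\[
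v(y)=-M\mu(y),
\]
whose divergence inside $\cC_S$ is $\tr A_S$. For a smooth rule, Stein's identity gives $\Delta=\E[2\dv(av)-a^2\xi]$. The inequality $2\dv(av)\ge a^2\xi$ is of first order, so it can be integrated along the paths of $v$. Let $y_t=\Phi_t(y)$ solve $\dot y_t=v(y_t)$ with $y_0=y$, and put
\begin{equation}\label{eq:taustar}
V_t(y)=\exp\int_0^t\tr A_{S(y_s)}\,ds,\qquad
\tau^*(y)=\xi(y)\Big/\int_0^\infty\frac{\xi(y_t)}{V_t(y)}\,dt .
\end{equation}
We set $\tau^*(y)=0$ if the integral diverges or if $y\ge0$. The function $\tau^*$ is homogeneous of degree zero and does not involve $c$.

We modify $\tau^*$ in two ways. First, the weight must lie in $[0,1]$, and taking a positive part need not preserve the differential inequality. We use a running maximum along the path instead. Second, $\tau^*$ can be discontinuous in $\omega$, as Section \ref{sec:lin} shows. We therefore average over finite horizons before plugging in estimates. Fix $\kappa\in(0,2]$ and define
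\begin{equation}\label{eq:rule}
B_t(y)=\frac1{V_t(y)}+\frac1\kappa\int_0^t\frac{\xi(y_s)}{V_s(y)}\,ds,\qquad
\alpha_t=\frac1{\max_{0\le s\le t}B_s},\qquad
a_T=\frac1T\int_T^{2T}\alpha_t\,dt .
\end{equation}
Since $B_0=1$, the functions $\alpha_t$ and $a_T$ are rules. They decrease to a common limit $a_\infty$.

Let $\hat c_n=n^{1/2}r(\hat\theta_n)$, and compute $\hat\omega_n$ from $R(\hat\theta_n),\hat W_n,\hat\Omega_n,\hat\J_n$. For a horizon $T_n$ specified below, our shrinkage parameter is
\begin{equation}\label{eq:tauhat}
\hat\tau_n=a_{T_n}(\hat c_n;\hat\omega_n)\,\xi(\hat c_n;\hat\omega_n).
\end{equation}
If one of the three estimated matrices is not positive definite, or $R(\hat\theta_n)$ is rank deficient, set $\hat w_n=1$. Computing \eqref{eq:tauhat} requires one path of the differential equation and no summation over the $2^p$ binding patterns.

\begin{lemma}\label{lem:flow}
The following hold uniformly over compact sets of triples $\omega$ with $K$ and $H$ positive definite.
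\begin{itemize}
\item[(a)] The map $\mu$ is positively homogeneous and $C$-Lipschitz, and $|\mu(y)|\asymp|y_-|$. Also $|\mu(y;K)-\mu(y;\tilde K)|\le C|K-\tilde K|\,|\mu(y;K)|$.
\item[(b)] For $t\in\R$, $\Phi_t$ is $e^{C|t|}$-Lipschitz and $e^{-C|t|}|\mu(y)|\le|\mu(y_t)|\le e^{C|t|}|\mu(y)|$.
\item[(c)] For a.e.\ $y$, the point $y_t$ is interior to a cell for a.e.\ $t$. For Borel $F\ge0$ and $t\ge0$, $\int F(y_t)V_t(y)\,dy=\int F(y)\,dy$.
\item[(d)] $a_T\xi\le C$ for $1\le T\le\infty$.
\end{itemize}
\end{lemma}

\begin{remark}\label{rem:canon}
Suppose $M=K$, as happens when $W=\Omega^{-1}$, and let $y\not\ge0$ and $k=|S(y)|$. Then $y_t=\sigma(y)-e^tK\mu(y)$ never changes cell, $V_t=e^{kt}$, and $\xi(y_t)=e^{2t}\xi(y)$. The derivative of $B_t$ can change sign only from negative to positive. Hence
\[
\tau^*(y)=(k-2)_+,\qquad a_\infty(y)=\min\{1,\kappa(k-2)_+/\xi(y)\}.
\]
This is the rule of Bock (1982) in positive-part form. Next suppose $\J=\Omega^{-1}$, so that $H=M$, and consider a path whose binding set is always $S$. Along it $\dot\mu_S=A_S\mu_S$ and $\dot\xi\le2\phi_{\max}(A_S)\xi$. Thus $\tau^*\ge\tr A_S-2\phi_{\max}(A_S)$, the constant of Hansen (2016). In general paths do change cell, and $\tau^*(y)$ depends on all the cells visited.
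\end{remark}

\section{Asymptotic distribution}\label{sec:dist}

The next two assumptions are uniform versions of the usual conditions for extremum estimators. They are to hold along every sequence $P_n\in\mathcal P$.

\begin{assumption}\label{a:crit}
(a) There are nonrandom functions $Q_P$ with $\sup_\Theta|Q_n-Q_{P_n}|\to_p0$ and, for every $\eta>0$,
\[
\liminf_n\Big[Q_{P_n}(\theta_0)-\sup_{|\theta-\theta_0|\ge\eta}Q_{P_n}(\theta)\Big]>0.
\]
(b) $Q_n$ is twice continuously differentiable on the $\varepsilon$-ball around $\theta_0$. For every $\eta_n\to0$, $\sup_{|\theta-\theta_0|\le\eta_n}|\nabla^2Q_n(\theta)+\J|\to_p0$.
\end{assumption}

\begin{assumption}\label{a:rate}
For a positive sequence $\delta_n\to0$ that does not depend on $(P_n)$:
\begin{itemize}
\item[(a)] the Prokhorov distance between the law of $n^{1/2}(\hat\theta_n-\theta_0)$ and $\mathcal N(0,\Omega)$ is $O(\delta_n)$;
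\item[(b)] $(\hat W_n,\hat\Omega_n,\hat\J_n)=(W,\Omega,\J)+O_p(\delta_n)$;
\item[(c)] $|R(\theta_1)-R(\theta_2)|\le C\delta_n$ for $\theta_1,\theta_2\in\Theta$ with $|\theta_1-\theta_2|\le n^{-1/4}$;
\item[(d)] $1\le T_n\to\infty$ and $T_n=o(\log(1/\delta_n))$.
\end{itemize}
\end{assumption}

If the errors in (a) and (b) merely vanish along every sequence, some $\delta_n$ satisfies (a)--(c). The rate serves only to calibrate the horizon. With any polynomial rate one may take $T_n=1+(\log n)^{1/2}$.

We call $(P_n)$ \emph{local} if $c_n\to c\in\R^p$ and $(R,W,\Omega,\J)$ is within $O(\delta_n)$ of a fixed limit. In statements about local sequences, the matrices denote their limits.

The rule $a_T$ need not be continuous, and its horizon grows with $n$. The following lemma justifies the plug-in step.

\begin{lemma}\label{lem:stable}
Let $(\omega_n,\Sigma_n)$ be nonrandom and stay in a compact set on which $K$, $H$ and $\Sigma$ are positive definite. Let $Y_n\sim\mathcal N(c_n,\Sigma_n)$ with $(c_n)_-$ bounded. If $\hat c_n-Y_n$ and $\hat\omega_n-\omega_n$ are $O_p(\delta_n)$ and Assumption \ref{a:rate}(d) holds, then
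\[
a_{T_n}(\hat c_n;\hat\omega_n)-a_{T_n}(Y_n;\omega_n)\to_p0.
\]
\end{lemma}

\begin{theorem}\label{thm:dist}
Let Assumptions \ref{a:loss}--\ref{a:rate} hold. Along any sequence $P_n$ there are $Z_n\sim\mathcal N(0,\Omega)$, on an enlarged probability space, such that with $Y_n=c_n+RZ_n$,
\begin{align}
n^{1/2}(\hat\theta_n-\theta_0)&=Z_n+o_p(1),\notag\\
n^{1/2}(\hat\theta_n^*-\theta_0)&=Z_n+a_{T_n}(Y_n)\J^{-1}R'\mu(Y_n)+o_p(1).\label{eq:expansion}
\end{align}
Along a local sequence, $n^{1/2}(\hat\theta_n^*-\theta_0)\to_d\psi_{a_\infty}$.
\end{theorem}

\section{Asymptotic Risk}\label{sec:risk}

As in Hansen (2016), we trim the loss to avoid moment conditions. For an estimator $\bar\theta_n$ let
\[
\rho_{n,\zeta}(P,\bar\theta_n)=\E_P\min\{n\ell(\theta_0,\bar\theta_n),\zeta\}.
\]
Along a local sequence put $\rho(c,\bar\theta_n)=\lim_{\zeta\to\infty}\liminf_n\rho_{n,\zeta}(P_n,\bar\theta_n)$. In particular, $\rho(c,\hat\theta_n)=\tr(W\Omega)$. The key step is a bound for the limiting problem whose error term depends on neither $c$ nor the matrices.

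\begin{lemma}\label{lem:risk}
For all $c\in\R^p$ and $1\le T\le\infty$,
\[
\Delta(c,a_T)\ge\Big(\frac2\kappa-1\Big)\E\big[a_T(Y)^2\xi(Y)\big]-\frac2T .
\]
\end{lemma}

Two conditions govern strict improvement:
\begin{gather}
\tr A_S\ge0\quad\text{for all }S,\tag{N}\label{N}\\
\{y:\tau^*(y)>0\}\ \text{has positive Lebesgue measure}.\tag{D}\label{D}
\end{gather}
Condition \eqref{N} holds whenever $M+M'$ is positive semidefinite, and so for every efficient estimator. It gives $V_t\ge1$, and \eqref{eq:rule} then yields
\begin{equation}\label{eq:sandwich}
\frac{\kappa\tau^*}{\xi+\kappa\tau^*}\le a_\infty\le\min\Big\{1,\frac{\kappa\tau^*}{\xi}\Big\}\qquad\text{on }\{\xi>0\}.
\end{equation}
Our main result follows.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:loss}--\ref{a:rate} hold, let $0<\kappa\le2$, and define $\hat\theta_n^*$ by \eqref{eq:icse} and \eqref{eq:tauhat}.
\begin{itemize}
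\item[(a)] Dominance holds uniformly:
\[
\limsup_{\zeta\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\big[\rho_{n,\zeta}(P,\hat\theta_n^*)-\rho_{n,\zeta}(P,\hat\theta_n)\big]\le0 .
\]
\item[(b)] Along every local sequence, $\rho(c,\hat\theta_n^*)\le\tr(W\Omega)-(2/\kappa-1)\E[a_\infty(Y)^2\xi(Y)]$.
\item[(c)] If \eqref{N} holds, then, with $0/0=0$,
\begin{equation}\label{eq:bound}
\rho(c,\hat\theta_n^*)\le\tr(W\Omega)-\kappa(2-\kappa)\,\E\left[\frac{\tau^*(Y)^2\,\xi(Y)}{(\xi(Y)+\kappa\tau^*(Y))^2}\right].
\end{equation}
If also \eqref{D} holds and $\kappa<2$, then $\rho(c,\hat\theta_n^*)<\rho(c,\hat\theta_n)$ for every $c\in\R^p$.
\end{itemize}
\end{theorem}

Part (a) allows each constraint to be slack, nearly binding or grossly violated. It needs neither \eqref{N} nor \eqref{D}, so nothing about the eigenvalues of $A_S$ has to be checked before the estimator is used. The choice $\kappa=1$ maximizes the factor $\kappa(2-\kappa)$ and corresponds to the usual James--Stein constant.

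When $M$ is symmetric positive definite, \eqref{D} has an algebraic form. In that case each $A_S$ is diagonalizable with positive eigenvalues. Call a nonempty set $S$ \emph{absorbing} if the paths starting in some nonempty open set stay in $\cC_S$ for all $t\ge0$. An \emph{eigenray} on a nonempty set $S$ consists of a number $\phi$ and a vector $\mu$, up to positive scale, with
\begin{equation}\label{eq:ray}
\mu_S>0,\qquad \mu_{-S}=0,\qquad A_S\mu_S=\phi\mu_S,\qquad \big((\phi K-M)\mu\big)_{-S}\ge0 .
\end{equation}
Such $\phi$ are Pareto eigenvalues of the pair $(M,K)$; see Seeger (1999). The eigenray is \emph{regular} if $\phi$ is a simple eigenvalue of $A_S$ and the last inequalities in \eqref{eq:ray} are strict. It is \emph{stable} if $\phi=\phi_{\max}(A_S)$.

\begin{theorem}\label{thm:criterion}
Let $M$ be symmetric positive definite.
\begin{itemize}
\item[(a)] Condition \eqref{D} holds if and only if $\tr A_S>2\phi_{\max}(A_S)$ for some absorbing $S$.
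\item[(b)] If all eigenrays are regular, then $S$ is absorbing if and only if it carries a stable eigenray. For each $K$, all eigenrays are regular for almost every symmetric positive definite $M$.
\end{itemize}
\end{theorem}

Thus the average over all binding patterns in \eqref{eq:old} is replaced by a condition on a single pattern. Generically, that pattern must have a leading eigenvector with the signs in \eqref{eq:ray}.

\section{Data-dependent weights}\label{sec:weights}

We now ask whether another weight could do better. We fix the matrices and allow every rule $a$, without any smoothness requirement. This includes the limiting forms of constant and plug-in shrinkage parameters. The shrinkage parameter implied by a rule is $\tau_a=a\xi$.

The gain of the James--Stein estimator decays like $|c|^{-2}$. To measure gains on that scale, put
\[
\Gamma_\lambda(a)=\lambda^2\int_{|c|\le1}\Delta(\lambda c,a)\,dc .
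\]

\begin{theorem}\label{thm:converse}
\leavevmode
\begin{itemize}
\item[(a)] Every safe rule satisfies $\liminf_{\lambda\to\infty}\tau_a(\lambda y)\le2\tau^*(y)$ for a.e.\ $y$.
\item[(b)] If \eqref{D} fails, every safe rule has $\Gamma_\lambda(a)\to0$ as $\lambda\to\infty$.
\item[(c)] Under \eqref{N}, the safe rule $a_\infty$ has $\tau_{a_\infty}(\lambda y)\to\kappa\tau^*(y)$, so the bound in (a) is attained at $\kappa=2$. If also \eqref{D} holds and $\kappa<2$, then $\liminf_{\lambda\to\infty}\Gamma_\lambda(a_\infty)>0$.
\end{itemize}
\end{theorem}

Under \eqref{N}, therefore, \eqref{D} is necessary and sufficient for dominance with a gain of the James--Stein order. Part (a) has a simple form for rules $a=\min\{1,\tau/\xi\}$ in which $\tau\ge0$ is homogeneous of degree zero, for instance a function of the binding set. Such a rule can be safe only if $\tau\le2\tau^*$ a.e.\ on $\{\xi>0\}$.

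\begin{remark}\label{rem:const}
Under \eqref{N}, no constant $\tau>0$ is safe. To see this, start a path in $\cC_{\{1\}}$ with $0<\mu_1<1$ and all other slacks larger than $L$. It stays inside that cell for a time at least $t_L$, where $t_L\to\infty$ as $L\to\infty$. During this time $\xi(y_t)/V_t=\xi(y)\exp(tA_{\{1\}})\ge\xi(y)$. Hence $\tau^*\le1/t_L$ on an open set, and Theorem \ref{thm:converse}(a) applies. A shrinkage parameter that gives strict dominance for all $c$ must therefore remain random in the limit.
\end{remark}

Theorem \ref{thm:converse}(b) leaves room for gains of smaller order. The next result excludes them under an additional hypothesis. If $\phi_1,\dots,\phi_{|S|}$ are the eigenvalues of $A_S$, define the \emph{dimension} of the eigenray \eqref{eq:ray} as
\[
d=\frac1\phi\sum_{i:\,\phi_i\le\phi}\phi_i .
\]
For a stable eigenray, $d=\tr A_S/\phi_{\max}(A_S)$.

\begin{theorem}\label{thm:exact}
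Let $M$ be symmetric positive definite and let all eigenrays be regular. Suppose that every eigenray that is not stable has $d<2$, which is automatic if $p\le3$. Then the following are equivalent:
\begin{itemize}
\item[(i)] there is a nontrivial safe rule;
\item[(ii)] some stable eigenray has $\tr A_S>2\phi_{\max}(A_S)$;
\item[(iii)] $\Delta(c,a_\infty)>0$ for all $c\in\R^p$ and all $0<\kappa<2$.
\end{itemize}
\end{theorem}

In this case our weight dominates whenever any rule does.

\section{Linear model with sign restrictions}\label{sec:lin}

Consider a regression with coefficient $\theta\in\R^p$, $p\ge3$, independent $\mathcal N(0,1)$ errors, and a fixed design $X$ with
\[
n^{-1}X'X=(1-\varrho)I+\varrho\one\one',\qquad -\frac1{p-1}<\varrho<1 .
\]
Let $\hat\theta_n$ be the least squares estimator and $\tilde\theta_n$ the least squares estimator under $\theta\ge0$. The loss is squared error. The limiting problem is exact here, so the following is a finite-sample statement.

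\begin{corollary}\label{cor}
There is a statistic $\hat w\in[0,1]$ such that $\hat w\hat\theta_n+(1-\hat w)\tilde\theta_n$ dominates $\hat\theta_n$ in mean squared error over $\theta\in\R^p$ if and only if
\[
-\frac{p-2}{(p-1)^2+1}<\varrho\le0 .
\]
In this range, $\hat w=1-a_\infty(n^{1/2}\hat\theta_n)$ with $0<\kappa<2$ is strictly better at every $\theta$.
\end{corollary}

The case $\varrho=0$ is Bock's, and it lies on the edge of the range. When $\varrho>0$, the differences between multipliers grow faster along the paths than their common level does. Constraints drop out of the binding set, and almost every path ends in a cell with one binding constraint, where there is no Stein effect. The obstruction concerns exact dominance: by Lemma \ref{lem:risk}, the nontrivial rule $a_T$ has normalized excess risk at most $2/T$ for every $\varrho$.

\begin{remark}
One can escape the obstruction by giving up the weighted average form. Following the device of Berger (1976), replace $\tilde\theta_n$ in \eqref{eq:icse} by $\hat\theta_n+\hat W_n^{-1}\hat\Omega_n^{-1}(\tilde\theta_n-\hat\theta_n)$. The correction in \eqref{eq:gain} is then premultiplied by $W^{-1}\Omega^{-1}$. The proofs of Theorems \ref{thm:dist} and \ref{thm:main} apply with $M=K$ and $H=R\J^{-1}\Omega^{-1}W^{-1}\Omega^{-1}\J^{-1}R'$. By Remark \ref{rem:canon}, this estimator is strictly better at every $c$, for all $W,\Omega,\J$, whenever $p\ge3$ and $\kappa<2$.
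\end{remark}

\section{Conclusion}\label{sec:concl}

A feasible ICSE can dominate the unrestricted estimator uniformly. The degree of shrinkage that is allowed is given by an integral along the paths of $-M\mu$, and it does not involve the local parameter.

Two questions remain open. Outside the hypotheses of Theorem \ref{thm:exact}, we have not excluded safe rules with gains below the James--Stein order when \eqref{D} fails. And when $M$ is not symmetric positive definite, we have no finite algebraic test for \eqref{D}.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.
\item Bakhitov, E. (2020). Frequentist shrinkage under inequality constraints. arXiv:2001.10586.
\item Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. \emph{Annals of Statistics} 4, 223--226.
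\item Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 3, 209--218.
\item Bock, M. E. (1982). Employing vague inequality information in the estimation of normal mean vectors (estimators that shrink to closed convex polyhedra). In \emph{Statistical Decision Theory and Related Topics III}, vol.~1. Academic Press.
\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics} 42, 855--903.
\item Cheng, X., Z. Liao and R. Shi (2019). On uniform asymptotic risk of averaging GMM estimators. \emph{Quantitative Economics} 10, 931--979.
\item Freyberger, J. and J. Kappenberg (2026). Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.
\item Hansen, B. E. (2016). Efficient shrinkage in parametric models. \emph{Journal of Econometrics} 190, 115--132.
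\item James, W. and C. Stein (1961). Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium} 1, 361--379.
\item Judge, G. G., T. A. Yancey, M. E. Bock and R. Bohrer (1984). The non-optimality of the inequality restricted estimator under squared error loss. \emph{Journal of Econometrics} 25, 165--177.
\item Kuriki, S. and A. Takemura (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. \emph{Journal of Multivariate Analysis} 75, 79--111.
\item Seeger, A. (1999). Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions. \emph{Linear Algebra and its Applications} 292, 1--14.
\item Sengupta, D. and P. K. Sen (1991). Shrinkage estimation in a restricted parameter space. \emph{Sankhy\=a A} 53, 389--411.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proceedings of the Third Berkeley Symposium} 1, 197--206.
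\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
\item Tsukuma, H. and T. Kubokawa (2008). Stein's phenomenon in estimation of means restricted to a polyhedral convex cone. \emph{Journal of Multivariate Analysis} 99, 141--164.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Lemmas and Proofs}

\subsection{Proof of Lemma \ref{lem:flow}}

(a) Homogeneity is immediate. For two points $y,\tilde y$, complementarity gives $(\mu-\tilde\mu)'(\sigma-\tilde\sigma)\le0$, that is,
\[
(\mu-\tilde\mu)'K(\mu-\tilde\mu)\le-(\mu-\tilde\mu)'(y-\tilde y).
\]
This proves the Lipschitz bound. Since $\mu(y_+)=0$, we get $|\mu(y)|\le C|y_-|$. Since $y\ge-K\mu(y)$, we get $|y_-|\le C|\mu(y)|$. Finally, $\mu=\mu(y;K)$ satisfies $\mu=\mu(y+(K-\tilde K)\mu;\tilde K)$, so the last claim follows from the Lipschitz bound.

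(b) The field $v$ is Lipschitz, and $|\frac{d}{dt}\mu(y_t)|\le C|\mu(y_t)|$ for a.e.\ $t$. Apply Gronwall's inequality.

(c) The cell boundaries form a null set, and so do their preimages under the bi-Lipschitz map $\Phi_t$. Fubini's theorem gives the first claim. For the second, mollify $v$ with a compactly supported kernel. The mollified fields converge uniformly to $v$ and have uniformly bounded derivatives, so their flows converge to $\Phi$, uniformly on bounded time intervals. If $y_s$ is interior to a cell, the mollified divergence at the mollified path equals $\tr A_{S(y_s)}$ once the kernel is narrow enough. Liouville's formula and dominated convergence prove the identity for continuous $F$ with compact support. Both sides define Radon measures, so it extends to Borel $F\ge0$.

(d) For $t\ge1$, part (b) gives $1/\alpha_t\ge B_1\ge\xi/C$. \qed

\subsection{Proof of Lemma \ref{lem:stable}}

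Write $T=T_n$ and $\delta=\delta_n$. For each fixed $C$ we have $e^{CT}=\delta^{-o(1)}$. Let $y_t$ be the path from $Y_n$ under $\omega_n$, and $\hat y_t$ the path from $\hat c_n$ under $\hat\omega_n$. Lemma \ref{lem:flow} gives $\sup_{t\le2T}|\mu(y_t)|=O_p(e^{CT})$. With probability tending to one, the two fields differ at any $y$ by at most $C|\hat\omega_n-\omega_n||\mu(y)|$. Gronwall's inequality then gives $\sup_{t\le2T}|\hat y_t-y_t|=O_p(\delta e^{CT})$. Hence, with probability tending to one, the values of $\mu$, $\sigma$ and $\xi$ on the two paths differ by at most $\delta^{1/2}$ throughout $[0,2T]$.

On this event, complementarity shows that the two binding sets agree at time $t$ unless $y_t$ belongs to
\[
\mathcal B=\{y:\min_j(\mu_j(y)+\sigma_j(y))\le\delta^{1/2}\}.
\]
On each cell, $\mu_j+\sigma_j$ is a linear form with norm bounded away from zero. So $\mathcal B$ is covered by $p2^p$ nonrandom slabs of width $C\delta^{1/2}$. By Lemma \ref{lem:flow}(b) and (c), the density of $y_t$ at $y$ is at most
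\[
Ce^{CT}\exp\{-e^{-CT}|y-\Phi_t(c_n)|^2/C\}.
\]
It follows that $\Pr(y_t\in\mathcal B)\le Ce^{CT}\delta^{1/2}$. By Fubini's theorem and Markov's inequality, the time spent in $\mathcal B$ up to $2T$ is at most $\delta^{1/3}$ with probability tending to one.

The two versions of $\log V_t$ therefore differ by $O_p(\delta^{1/3}+T\delta)$, uniformly in $t\le2T$. The two versions of $B_t$ differ uniformly by $O_p(\delta^{1/3}e^{CT})=o_p(1)$. Both running maxima are at least one, so the same bound holds for $\alpha_t$ and for $a_T$. \qed

\subsection{Proof of Theorem \ref{thm:dist}}

By Strassen (1965), two laws at Prokhorov distance less than $\eta$ have a coupling in which the variables differ by more than $\eta$ with probability at most $\eta$. So we can choose $Z_n\sim\mathcal N(0,\Omega)$ with $n^{1/2}(\hat\theta_n-\theta_0)=Z_n+O_p(\delta_n)$. Assumption \ref{a:rate} then gives $\hat c_n=Y_n+O_p(\delta_n)$ and $\hat\omega_n=\omega+O_p(\delta_n)$.

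Put $D_n=n^{1/2}(\tilde\theta_n-\hat\theta_n)$. With probability tending to one,
\begin{equation}\label{eq:corr}
n^{1/2}(\hat\theta_n^*-\hat\theta_n)=\min\{1,\hat\tau_n/(D_n'\hat W_nD_n)\}\,D_n .
\end{equation}
By passing to subsequences, it suffices to prove \eqref{eq:expansion} in two cases.

\emph{Case 1: $|(c_n)_-|\to\infty$.} The function $r$ is Lipschitz on the compact set $\Theta$, and $r(\tilde\theta_n)\ge0$. Hence $|D_n|\ge|(\hat c_n)_-|/C\to_p\infty$. Lemma \ref{lem:flow}(d) gives $\hat\tau_n=O_p(1)$, so \eqref{eq:corr} is $o_p(1)$. Likewise $a_{T_n}(Y_n)|\mu(Y_n)|\le C/|(Y_n)_-|\to_p0$.

\emph{Case 2: $(c_n)_-$ is bounded.} We first expand the restricted estimator, along the lines of Andrews (1999). The point
\[
\bar\theta_n=\theta_0+n^{-1/2}R'(RR')^{-1}\big((c_n)_-+\one\big)
\]
is eventually in $\Theta_0$, because $n^{1/2}r(\bar\theta_n)=(c_n)_++\one+o(1)$. With probability tending to one, $\nabla Q_n(\hat\theta_n)=0$. So for any $\theta_n=\theta_0+o_p(1)$,
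\begin{equation}\label{eq:taylor}
Q_n(\hat\theta_n)-Q_n(\theta_n)=\tfrac12(\theta_n-\hat\theta_n)'(\J+o_p(1))(\theta_n-\hat\theta_n).
\end{equation}
Thus $Q_n(\tilde\theta_n)\ge Q_n(\bar\theta_n)\ge Q_n(\hat\theta_n)-O_p(1/n)$. Assumption \ref{a:crit}(a) makes $\tilde\theta_n$ consistent, and \eqref{eq:taylor} then gives $D_n=O_p(1)$.

With probability tending to one, $\tilde\theta_n$ is interior to $\Theta$ and $R(\tilde\theta_n)$ has full row rank. The Kuhn--Tucker conditions then provide $\mu_n\ge0$ with
\[
n^{1/2}\nabla Q_n(\tilde\theta_n)+R(\tilde\theta_n)'\mu_n=0,\qquad \mu_n'r(\tilde\theta_n)=0 .
\]
The first term is $-\J D_n+o_p(1)$. Hence $\mu_n=O_p(1)$ and $D_n=\J^{-1}R'\mu_n+o_p(1)$. Expanding $r$ gives $0\le n^{1/2}r(\tilde\theta_n)=Y_n+e_n+K\mu_n$ with $e_n=o_p(1)$. These relations say that $\mu_n=\mu(Y_n+e_n)$. Therefore
\[
D_n=\J^{-1}R'\mu(Y_n)+o_p(1).
\]
Lemmas \ref{lem:flow} and \ref{lem:stable} give $\hat\tau_n=a_{T_n}(Y_n)\xi(Y_n)+o_p(1)$. The map $(\tau,D,W)\mapsto\min\{1,\tau/(D'WD)\}D$, set to zero at $D=0$, is continuous for $\tau\ge0$ and positive definite $W$. It is thus uniformly continuous on compact sets, and \eqref{eq:corr} gives \eqref{eq:expansion}.

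Along a local sequence, the argument is unchanged if the matrices are replaced by their limits. Then $Y_n=c+R(Z_n+h_n)$ with $h_n=R'(RR')^{-1}(c_n-c)\to0$. The law of $Z_n+h_n$ converges to that of $Z$ in total variation, and $a_{T_n}\to a_\infty$ pointwise. This proves the last claim. \qed

\subsection{Proof of Lemma \ref{lem:risk}}

Let $f_c$ be the density of $Y$. Since $\E[Z\mid Y]=\Omega R'\Sigma^{-1}(Y-c)$, the cross term in $\E[\psi_a'W\psi_a]$ is $-2\E[a(Y)v(Y)'\Sigma^{-1}(Y-c)]$. So every rule satisfies
\begin{equation}\label{eq:stein}
\Delta(c,a)=-2\int a\,v'\nabla f_c-\int a^2\xi f_c=2\dv_c\E[(av)(Y)]-\E[(a^2\xi)(Y)] .
\end{equation}

Let $T<\infty$, $0<s\le1$ and $I_s(y)=\kappa^{-1}\int_0^s\xi(y_u)/V_u(y)\,du$. The flow property gives $B_{s+t}(y)=I_s(y)+B_t(y_s)/V_s(y)$. Taking running maxima,
\[
\frac1{\alpha_{t+s}(y)}\ge I_s(y)+\frac1{V_s(y)\alpha_t(y_s)} .
\]
In particular $V_s(y)\alpha_t(y_s)\ge\alpha_{t+s}(y)$. Clearing denominators and using this once more, we get
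\[
V_s(y)\alpha_t(y_s)\ge\alpha_{t+s}(y)+I_s(y)\alpha_{t+s}(y)^2 .
\]
Now average over $t\in[T,2T]$. Since $0\le\alpha_t\le1$, the average of $\alpha_{t+s}$ is at least $(a_T-s/T)_+$. Jensen's inequality gives
\[
V_s(y)a_T(y_s)-a_T(y)\ge I_s(y)\,(a_T(y)-s/T)_+^2-s/T .
\]
Integrate against $f_c$, use Lemma \ref{lem:flow}(c), and divide by $s$:
\[
\int a_T\,\frac{f_c\circ\Phi_{-s}-f_c}{s}\ \ge\ \int\frac{I_s}{s}\,(a_T-s/T)_+^2f_c-\frac1T .
\]
For $|u|\le1$ we have $|\Phi_u(y)|\asymp|y|$, so both integrands are bounded by $Ce^{-|y|^2/C}$. Letting $s\to0$ gives
\[
-\int a_T\,v'\nabla f_c\ge\frac1\kappa\int a_T^2\xi f_c-\frac1T .
\]
Insert this in \eqref{eq:stein}. The case $T=\infty$ follows by dominated convergence. \qed

\subsection{Proof of Theorem \ref{thm:main}}

(a) Fix $\zeta$ and choose $P_n$ within $1/n$ of the supremum. By Lemma \ref{lem:flow}(d), the correction term in \eqref{eq:expansion} is bounded. Assumption \ref{a:loss}, Theorem \ref{thm:dist} and Lemma \ref{lem:risk} give
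\[
\rho_{n,\zeta}(P_n,\hat\theta_n^*)\le\tr(W\Omega)-\Delta(c_n,a_{T_n})+o(1)\le\tr(W\Omega)+2/T_n+o(1).
\]
Since $\min\{x,\zeta\}\ge x-x^2/\zeta$ for $x\ge0$, we also have
\[
\rho_{n,\zeta}(P_n,\hat\theta_n)\ge\tr(W\Omega)-C/\zeta+o(1).
\]
Subtract, and let $n\to\infty$ and then $\zeta\to\infty$.

(b) Theorem \ref{thm:dist} and monotone convergence give $\rho(c,\hat\theta_n^*)=\tr(W\Omega)-\Delta(c,a_\infty)$. Apply Lemma \ref{lem:risk}.

(c) Insert \eqref{eq:sandwich} in (b). The density of $Y$ is positive everywhere, so under \eqref{D} the expectation in \eqref{eq:bound} is positive. \qed

\subsection{Proof of Theorem \ref{thm:criterion}}

We first show that paths cannot change cell forever. The proof combines Temple's eigenvalue inequality with \L ojasiewicz's finite-length argument for gradient flows.

\begin{lemma}\label{lem:settle}
Let finitely many closed convex polyhedral cones $\cC_i$ cover a Euclidean space. Let a continuous field $F$ agree on $\cC_i$ with a self-adjoint linear map $N_i$. Then every solution of $\dot z=F(z)$ eventually stays in one of the cones.
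\end{lemma}

\begin{proof}
We use induction on the dimension. Dimension zero and the zero solution are trivial. The field is Lipschitz, so other solutions never vanish. For small $h$, the point $z+h$ lies in a cone that contains $z$. Hence $F$ is the gradient of $z'F(z)/2$. With $u=z/|z|$ and $\nu=u'F(u)$, we obtain
\begin{equation}\label{eq:rayleigh}
\dot u=F(u)-\nu u,\qquad \dot\nu=2|F(u)-\nu u|^2 .
\end{equation}
So $\nu$ increases to a finite limit $\phi$. Choose $\delta>0$ such that no $N_i$ has an eigenvalue in $(\phi-2\delta,\phi)$. For $u\in\cC_i$,
\[
0\le u'(N_i-\phi I)(N_i-(\phi-2\delta)I)u=|\dot u|^2-(\phi-\nu)(\nu-\phi+2\delta).
\]
Thus $|\dot u|^2\ge\delta(\phi-\nu)$ for large $t$. If $\nu$ reaches $\phi$, then $u$ is constant from that time on. Otherwise $-\frac{d}{dt}(\phi-\nu)^{1/2}\ge\delta^{1/2}|\dot u|$ for large $t$, so $u$ has finite length. In both cases $u\to u_*$, and \eqref{eq:rayleigh} forces $F(u_*)=\phi u_*$.

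For large $t$, the solution meets only cones that contain $u_*$. Near the half-line through $u_*$, such a cone coincides with $\cC_i+\R u_*$. It has $N_iu_*=\phi u_*$, so $N_i$ preserves $u_*^\perp$. The polyhedral cones $\cC_i'=(\cC_i+\R u_*)\cap u_*^\perp$, for these $i$, cover $u_*^\perp$. If $w\in\cC_i'\cap\cC_k'$, then $u_*+\eta w\in\cC_i\cap\cC_k$ for small $\eta>0$, and so $N_iw=N_kw$.

The maps $N_i$ therefore define a field of the same kind on $u_*^\perp$. For large $t$, the orthogonal projection of $z$ on $u_*^\perp$ solves its differential equation. By induction the projection eventually stays in some $\cC_i'$. Then $z$ eventually stays in $\cC_i$.
\end{proof}

In the coordinates $z=M^{-1/2}y$, the field $v$ becomes $-M^{1/2}\mu$. On cell $S$ it equals $N_Sz$, where
\begin{equation}\label{eq:NS}
N_S=M^{1/2}E_SK_{SS}^{-1}E_S'M^{1/2},\qquad N_\emptyset=0,
\end{equation}
and $E_S$ consists of the columns of the identity indexed by $S$. The matrix $N_S$ is symmetric, and its nonzero eigenvalues are those of $A_S$. So Lemma \ref{lem:settle} applies.

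(a) Let $\mathcal A_S$ be the set of points whose paths stay in $\cC_S$ for all $t\ge0$. The field is linear on $\cC_S$, so $\mathcal A_S$ is a closed convex cone. For nonempty $S$ it is therefore null unless $S$ is absorbing. By Lemmas \ref{lem:settle} and \ref{lem:flow}(b), every $y\not\ge0$ belongs to $\Phi_{-k}(\mathcal A_S)$ for some integer $k\ge0$ and some nonempty $S$. The flow preserves null sets, and it preserves convergence of the integral in \eqref{eq:taustar}. Hence \eqref{D} holds if and only if $\tau^*>0$ on a subset of positive measure of $\mathcal A_S$ for some absorbing $S$.

On $\mathcal A_S$ we have $\mu_S(y_t)=e^{tA_S}\mu_S(y)$. So $\xi(y_t)\asymp\exp\{2t\phi_{\max}(A_S)\}$ for each $y\in\mathcal A_S$ outside a proper subspace. By Lemma \ref{lem:flow}(c), $V_t=\exp\{t\tr A_S\}$ for a.e.\ $y\in\mathcal A_S$. For a.e.\ such $y$, the integral converges exactly when $\tr A_S>2\phi_{\max}(A_S)$.

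(b) Put $y=-M\mu/\phi$ and $\sigma=(K-M/\phi)\mu$. This identifies eigenrays with half-lines of points $y\not\ge0$ satisfying $v(y)=\phi y$. A regular eigenray on $S$ lies in the interior of $\cC_S$.

If such an eigenray is stable, it is a leading eigenvector of $N_S$ in the $z$ coordinates. A narrow circular cone around it lies in the cell and is mapped into itself by $e^{tN_S}$ for $t\ge0$. So $S$ is absorbing. Conversely, let $S$ be absorbing. Some point of $\mathcal A_S$ has a nonzero component in the leading eigenspace of $N_S$. Along its path, $\exp\{-t\phi_{\max}(A_S)\}z_t$ converges to that component. The limit is an eigenray in the closed cell $S$ with eigenvalue $\phi_{\max}(A_S)$. By regularity it is interior to a cell, which must be cell $S$.

For the last claim, $A_S$ has simple eigenvalues for almost every $M_{SS}$. Given $M_{SS}$ and an eigenpair of $A_S$, the equation $((\phi K-M)\mu)_j=0$ with $j\notin S$ confines the row $M_{jS}$ to an affine hyperplane. Fubini's theorem completes the proof. \qed

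\subsection{Proof of Theorem \ref{thm:converse}}

Let $a$ be safe. We rescale it, pass to a weak limit, and integrate the limiting inequality along paths.

\emph{Step 1: rescaling.} Put $b=v/\xi^{1/2}$ on $\{\xi>0\}$ and $b=0$ elsewhere. This field is bounded and homogeneous of degree zero. For $\lambda\ge1$, let $k_\lambda$ be the $\mathcal N(0,\Sigma/\lambda^2)$ density, and set
\[
g_\lambda(y)=\lambda\,a(\lambda y)\,\xi(\lambda y)^{1/2},\qquad G_\lambda=(g_\lambda b)*k_\lambda,\qquad q_\lambda=g_\lambda^2*k_\lambda .
\]
Then $\tau_a(\lambda y)=g_\lambda(y)\xi(y)^{1/2}$ and $|G_\lambda|^2\le Cq_\lambda$. Equation \eqref{eq:stein} becomes
\begin{equation}\label{eq:scaled}
0\le\lambda^2\Delta(\lambda c,a)=2\dv G_\lambda(c)-q_\lambda(c).
\end{equation}
Multiply by $\chi^2$, where $\chi$ is smooth with compact support, and integrate by parts. The Cauchy--Schwarz inequality gives $\int\chi^2q_\lambda\le C\int|\nabla\chi|^2$. Take translates of one $\chi$ that equals one on a ball of radius two. On the concentric unit ball, $\chi^2*k_\lambda\ge1/C$. Hence the integral of $g_\lambda^2$ over any unit ball is at most $C$, uniformly in the ball and in $\lambda$.

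\emph{Step 2: the limit.} Any sequence $\lambda\to\infty$ has a subsequence along which $g_\lambda$ converges weakly in $L^2_{\rm loc}$ to some $g\ge0$. This $g$ vanishes on $\R^p_+$. Let $\chi\ge0$ be smooth with compact support. The bound on unit balls gives
\[
\int g_\lambda^2\,|\chi*k_\lambda-\chi|+\int g_\lambda\,|(\nabla\chi)*k_\lambda-\nabla\chi|\le C\int|x|k_\lambda(x)\,dx\to0 .
\]
Integrate \eqref{eq:scaled} against $\chi$. By weak lower semicontinuity, along the subsequence,
\begin{equation}\label{eq:weak}
0\le\limsup\lambda^2\int\chi(c)\Delta(\lambda c,a)\,dc\le-2\int g\,b'\nabla\chi-\int g^2\chi .
\end{equation}
By mollification, the right side is also nonnegative for Lipschitz $\chi\ge0$ with compact support.

\emph{Step 3: integration along paths.} The open set $\mathcal U=\{\xi>0\}$ is invariant under the flow. On it put $\bar a=g/\xi^{1/2}$. Let $\chi\ge0$ be smooth with compact support in $\mathcal U$. The function $\chi_t=\chi\circ\Phi_{-t}$ is locally Lipschitz in $(t,y)$ and satisfies $\partial_t\chi_t=-v'\nabla\chi_t$ a.e. Using it on the right side of \eqref{eq:weak} and integrating over time gives
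\[
\int\bar a\chi_t-\int\bar a\chi\ge\frac12\int_0^t\!\!\int\bar a^2\xi\chi_s\,dy\,ds .
\]
Change variables by Lemma \ref{lem:flow}(c), and write $u_t(y)=\bar a(y_t)V_t(y)$. Since $\chi$ is arbitrary, for each $t$ and a.e.\ $y\in\mathcal U$,
\[
u_t\ge U_t:=u_0+\frac12\int_0^tu_s^2\,\frac{\xi(y_s)}{V_s}\,ds .
\]
By Fubini's theorem, for a.e.\ $y$ this holds for a.e.\ $t$, and $U_t$ is finite for all $t$. Thus $\dot U_t\ge\frac12U_t^2\xi(y_t)/V_t$ for a.e.\ $t$. If $u_0>0$, integrating $\dot U_t/U_t^2$ gives $1/u_0\ge\frac12\int_0^\infty\xi(y_t)/V_t\,dt$. We conclude that
\begin{equation}\label{eq:limitbound}
g\,\xi^{1/2}\le2\tau^*\quad\text{a.e.}
\end{equation}

\emph{Step 4: conclusions.} Fatou's lemma on bounded measurable sets gives $\liminf g_\lambda\le g$ a.e.\ along the subsequence. With \eqref{eq:limitbound}, this proves (a). If \eqref{D} fails, every weak limit $g$ is zero. Taking $\chi\ge1$ on the unit ball in \eqref{eq:weak} proves (b).

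For (c), $a_\infty$ is safe by Lemma \ref{lem:risk}. The limit of $\tau_{a_\infty}(\lambda y)$ follows from \eqref{eq:sandwich} and homogeneity. For this rule, therefore, $g_\lambda\to\kappa\tau^*/\xi^{1/2}$ on $\mathcal U$. Lemma \ref{lem:risk} gives $\Gamma_\lambda(a_\infty)\ge(2/\kappa-1)\int_{|c|\le1}q_\lambda$. By Fubini's theorem and Fatou's lemma,
\[
\liminf_{\lambda\to\infty}\Gamma_\lambda(a_\infty)\ge\kappa(2-\kappa)\int_{\mathcal U\cap\{|y|<1\}}\frac{\tau^*(y)^2}{\xi(y)}\,dy .
\]
This is positive under \eqref{D} when $\kappa<2$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Theorem \ref{thm:criterion}, Lemma \ref{lem:risk} and \eqref{eq:sandwich} show that (ii) implies (iii). Clearly (iii) implies (i). Suppose now that (ii) fails and that $a$ is safe and nontrivial. We derive a contradiction.

We use a differential inequality for the bias, as Stein (1956) did in dimension two, together with a length--area argument of the kind used to prove recurrence; compare Brown (1971). The idea is that the smoothed field must spread out faster than linearly, while its paths are confined to regions whose cross-sections grow at most linearly. Constants may depend on the rule and, in Steps 2 and 3, on the path.

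Work in the coordinates of \eqref{eq:NS}, keeping the names $v,a,\xi,\cC_S$. With $e\sim\mathcal N(0,M^{-1/2}\Sigma M^{-1/2})$, define the smooth field $G(z)=\E[(av)(z+e)]$. By \eqref{eq:stein} and Jensen's inequality,
\begin{equation}\label{eq:divG}
\dv G\ge|G|^2/C .
\end{equation}

Both $v$ and $G$ take values in the convex cone $\mathcal K=-M^{1/2}\R^p_+$. Let $l$ be the linear form $z\mapsto-\one'M^{-1/2}z$, scaled to have norm one. Then $l(z)\asymp|z|$ on $\mathcal K$. A nonzero $z=-M^{1/2}x\in\mathcal K$ corresponds to $y=-Mx$ with $x\ge0$ and $x'y<0$. So $y\not\ge0$ and $\mu\ne0$. Also $z'v(z)=\mu'K\mu$. By homogeneity and compactness,
\begin{equation}\label{eq:cone}
l(v(z))\asymp l(z)\asymp|z|,\qquad z'v(z)\asymp|z|^2
\end{equation}
on $\mathcal K$. Since $v$ is Lipschitz, \eqref{eq:cone} also holds for all large $z$ within distance one of $\mathcal K$.

\emph{Step 1: paths of the smoothed field spread out.} Since $a$ is nontrivial, $g=l(G)$ is positive everywhere. The field $U=G/g$ is smooth and bounded, takes values in $\mathcal K$, and has $l(U)=1$. Let $D$ be the closed unit ball of the hyperplane $\{l=0\}$. For $x\in D$, let $z(s,x)$ solve $\partial_sz=U(z)$ with $z(0,x)=x$. Then $l(z)=s$ and $z-x\in\mathcal K$ for $s\ge0$.

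Let $j(s,x)$ be the Jacobian of the map $x\mapsto z(s,x)$ from $\{l=0\}$ to $\{l=s\}$. (If $p=1$, then $D$ is a point with unit mass and $j=1$.) Because $l(U)$ is constant, $\partial_sj=j\dv U$. So, by \eqref{eq:divG}, the function $F=g(z)j$ satisfies
\[
\partial_sF=j\dv G\ge F^2/(Cj).
\]
Hence $F\ge\min_Dg>0$. Integrating $\partial_sF/F^2$ gives
\begin{equation}\label{eq:spread}
\int_0^\infty\frac{ds}{j(s,x)}\le C\qquad\text{for all }x\in D .
\end{equation}

Call $s\ge1$ \emph{exceptional} for $x$ if $g(z(s,x))<s^{-p-1}$. In that case $j(s,x)\ge s^{p+1}/C$. But $\int_Dj(s,x)\,dx\le Cs^{p-1}$, because the map is injective and $|z|\le Cs$. So the set of $x$ for which $s$ is exceptional has measure at most $Cs^{-2}$. By Fubini's theorem, for a.e.\ $x$ the exceptional values of $s$ have finite total length. Fix such an $x$.

\emph{Step 2: the path approaches an eigenray.} Let $s$ be large and not exceptional. The event $|e|>\log s$ contributes $O(s^{-p-3})$ to $G(z)$. Since $g(z)\ge s^{-p-1}$, it follows that
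\begin{equation}\label{eq:U}
U(z)=\bar v/l(\bar v)+O(s^{-2}),
\end{equation}
where $\bar v$ is a weighted average of $v$ over the ball of radius $\log s$ around $z$. We have $\bar v=v(z)+O(\log s)$. By \eqref{eq:cone},
\[
U(z)=v(z)/l(v(z))+O(s^{-1}\log s).
\]
At exceptional $s$, the difference between the two fields is still bounded.

Starting from a large $s$, change time by $dt=ds/l(v(z))$. Then $t\asymp\log s$ for large $s$, and
\begin{equation}\label{eq:perturbed}
\dot z=v(z)+\eta(t),\qquad\int_0^t|\eta|\le C(1+t^2).
\end{equation}
Since $|z|\asymp s$ grows exponentially in $t$, the function $|\eta|/|z|$ is integrable. So $u=z/|z|$ and $\nu=u'v(u)$ satisfy \eqref{eq:rayleigh}, for the field $v$, up to integrable errors. As $\nu$ is bounded, $\int|v(u)-\nu u|^2dt<\infty$. The function $u$ is uniformly continuous, so $v(u)-\nu u\to0$.

By \eqref{eq:cone}, $\nu$ is bounded away from zero. Every limit point of $u$ therefore lies on an eigenray. Regularity implies that there are finitely many eigenrays, and the limit set is connected. Hence $u\to u_*$, where $u_*$ is interior to a cell $\cC_S$ and is an eigenvector of $N_S$ for a simple eigenvalue $\phi>0$.

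\emph{Step 3: the path is confined.} For large $s$, the ball of radius $\log s$ around $z$ lies in $\cC_S$. Let $z_i$ be the coordinates of $z$ in an orthonormal eigenbasis of $N_S$, with eigenvalues $\phi_i\ge0$.

If $\phi_i=0$, then $\bar v_i=0$ in \eqref{eq:U}. So $\partial_sz_i=O(s^{-2})$ outside a set of finite length, and $z_i$ is bounded. If $\phi_i>0$, variation of constants in \eqref{eq:perturbed} gives, for some constant $k_i$,
\[
z_i(t)=k_ie^{\phi_it}-\int_t^\infty e^{\phi_i(t-t')}\eta_i(t')\,dt'=k_ie^{\phi_it}+O(t^2).
\]
Since $u\to u_*$ and $|z|$ grows exponentially, the constant belonging to $u_*$ is nonzero. Thus $s\asymp e^{\phi t}$, and $k_i=0$ whenever $\phi_i>\phi$. Consequently there is an integer $L\ge2$ such that, for all $s\ge L$,
\begin{equation}\label{eq:horn}
|z_i|\le Ls^{\phi_i/\phi}\quad(\phi_i<\phi),\qquad |z_i|\le L(\log s)^2\quad(\phi_i>\phi).
\end{equation}

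\emph{Step 4: the contradiction.} Fix one eigenbasis for each $S$. There are countably many choices of eigenray and $L$. For one of them, the closed set $D_0$ of $x\in D$ that satisfy \eqref{eq:horn} for all $s\ge L$ has measure $|D_0|>0$.

Because $l(u_*)>0$, the coordinates in \eqref{eq:horn} parametrize $\{l=s\}$ with a constant Jacobian. Let $d$ be the dimension of the eigenray and $k$ the number of eigenvalues above $\phi$. Then
\[
\int_{D_0}j(s,x)\,dx\le Cs^{d-1}(\log s)^{2k}\le Cs,\qquad s\ge L .
\]
The last inequality holds because either $k=0$ and $d\le2$, since (ii) fails, or $k>0$ and $d<2$, by hypothesis. The Cauchy--Schwarz inequality gives $\int_{D_0}j^{-1}dx\ge|D_0|^2/(Cs)$. This is not integrable in $s$, which contradicts \eqref{eq:spread}. \qed

\subsection{Proof of Corollary \ref{cor}}

Here $R=W=I$ and $\J=\Omega^{-1}=X'X/n$. With $Y=n^{1/2}\hat\theta_n$, we have exactly $n^{1/2}(\tilde\theta_n-\hat\theta_n)=K\mu(Y)$. For any statistic $\hat w\in[0,1]$, sufficiency shows that $a(Y)=\E[1-\hat w\mid Y]$ is a rule. By Jensen's inequality its risk is no larger than that of $\hat w$. If $a$ is trivial, the original average equals $\hat\theta_n$ almost surely. It therefore suffices to study rules.

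If $\varrho=0$, then $M=K$, and Remark \ref{rem:canon} and Lemma \ref{lem:risk} give strict dominance. Let $\varrho\ne0$, and put
\[
b=\frac1{1-\varrho},\qquad\beta=\frac{\varrho}{1+(p-1)\varrho},\qquad\gamma=b^2\beta(1-p\beta).
\]
Then $p\beta<1$, the sign of $\gamma$ is that of $\varrho$, and
\[
K=b(I-\beta\one\one'),\qquad M=K^2=bK-\gamma\one\one' .
\]
For $|S|=k$, the matrix $A_S$ has eigenvalue $b$ on $\one^\perp$. On $\one$ it has the simple eigenvalue
\[
\phi_{(k)}=b-\frac{\gamma k}{b(1-k\beta)} .
\]
Its only positive eigenvectors are multiples of $\one$. Let $\mu$ be the indicator vector of $S$. Then $(\phi_{(k)}K-M)\mu$ equals $b(\phi_{(k)}-b)\mu$ plus a multiple of $\one$, and it vanishes on $S$. Its entries outside $S$ therefore equal $b(b-\phi_{(k)})$, which has the sign of $\varrho$.

If $\varrho>0$, each nonempty $S$ carries exactly one eigenray. It is regular, and $\phi_{(k)}$ is the smallest eigenvalue of $A_S$, so $d=1$. By Theorem \ref{thm:exact}, every safe rule is trivial.

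If $\varrho<0$, the only eigenray is on $S=\{1,\dots,p\}$. It is regular and stable, with $\phi_{(p)}=1/(1+(p-1)\varrho)$. By Theorem \ref{thm:exact}, a nontrivial safe rule exists if and only if $(p-1)b>\phi_{(p)}$, and in that case $a_\infty$ is strictly better everywhere. This inequality is equivalent to $\varrho>-(p-2)/((p-1)^2+1)$. \qed

\end{document}
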